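# Certifying Restricted Isometry and Sharpness in Gaussian Low-rank Matrix Sensing: Algorithms and Nearly Matching Low-degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for low-rank matrix recovery assume a restricted isometry property (RIP) or, in the presence of outliers, mixed-norm and sharpness conditions. We study the cost of *verifying* these assumptions for a given operator with $p$ Gaussian measurements, on $m\times n$ matrices ($m\ge n$) of rank at most $d$. We construct a spectral certificate that never accepts a bad operator. Once $p$ exceeds $md$ by a polylogarithmic factor, it verifies the RIP with high probability in time $\exp(\tilde O(1+mnd^2/p))$. The certificate is a polynomial in the entries of the operator, and for $p\le c\,mn$ its degree is optimal up to logarithmic factors.

We obtain equally tight trade-offs for the mixed-norm RIP and for the outlier bound on a fixed set. These are much harder to verify: at polylogarithmic degree they require about $(mn)^2$ measurements, even for rank one. Their best certifiable constants are given by Gauss–Hermite quadrature values of $|z|$. We also certify restricted sharpness at a given solution, for any fixed fraction below $1/2$ of outliers whose positions are independent of the operator. Our lower bounds are unconditional for polynomial certificates. They do not cover all algorithms.

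## 1. Introduction

A matrix $X_\star\in\mathbb R^{m\times n}$ of rank $r$ can be recovered from far fewer than $mn$ linear measurements if the measurement operator $\mathcal A$ nearly preserves the norm of every low-rank matrix (Recht et al., 2010; Candès & Plan, 2011). This hypothesis underlies both convex and nonconvex recovery theory, including recent sharp results (Zhang, 2026).

When some measurements are grossly corrupted, one minimizes an $\ell_1$ loss. The RIP is then replaced by a *mixed-norm RIP* and an *outlier bound*, which make the loss $L$-Lipschitz and $\mu$-sharp on low-rank matrices (Li et al., 2020; Charisopoulos et al., 2021; Tong et al., 2021). Giampouras, Cai and Vidal (2025) impose these conditions at an overestimated rank $d\ge r$, and state the rate of their preconditioned subgradient method in terms of $\chi=L/\mu$. Díaz et al. (2025) use conditions of the same type.

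Gaussian operators satisfy these conditions with high probability when $p$ is large enough. Checking a *particular* operator is a different task, and sampling test matrices does not accomplish it.

Figure 1 of Giampouras et al. (2025) illustrates the difficulty. It supports the mixed-norm RIP using 500 random test matrices of rank 10, with $m=n=500$ and $p=5000$. Yet with probability at least $1-2^{-49}$, such an operator annihilates a nonzero matrix of rank at most 10. To see this, note that $U\mapsto\mathcal A(UV^\top)$ is a square linear map for each $V\in\mathbb R^{500\times10}$. Fifty disjoint coordinate frames $V$ give independent Gaussian maps, so with that probability two frames $V_1,V_2$ give determinants of opposite sign. The determinant then vanishes at some $V_1\cos t+V_2\sin t$.

This leads to the question studied here.

> **Q:** *How much computation is needed to **verify** that a given Gaussian operator satisfies the assumptions of **overparameterized** and **robust** low-rank recovery, and which constants can be verified?*

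**Table 1.** Certificates for random instances.

| Work | Object | RIP | Mixed norm | Subexponential trade-off |
|---|---|:-:|:-:|:-:|
| Ding et al. (2021) | sparse vectors | ✓ | ✗ | ✓ |
| Barak et al. (2012) | a subspace | n/a | ✓ | ✗ |
| Guruswami et al. (2024) | a subspace | n/a | ✓ | ✓ |
| Hsieh & Kothari (2022) | polynomial systems | ✗ | ✗ | ✓ |
| Johnston et al. (2023) | low-rank matrices | ✗ | ✗ | ✗ |
| **This paper** | low-rank matrices | ✓ | ✓ | ✓ |

### 1.1. Main Contributions

All results concern Gaussian operators with $p\ge md$. Accuracy parameters are fixed constants, and lower bounds refer to the polynomial certificates of Definition 3.1.

- **The RIP.** If $p$ exceeds $md$ by a polylogarithmic factor, we certify the rank-$d$ RIP in time $\exp(\tilde O(1+mnd^2/p))$. Exhaustive search over row spaces takes time $\exp(\tilde O(nd))$, so the exponent is divided by the oversampling ratio $p/(md)$. For $p\le c\,mn$, degree $\Omega(mnd^2/p)$ is necessary (Theorem 5.5).

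- **The robust assumptions.** For the mixed-norm RIP and the outlier bound on a fixed set, we determine the trade-off between measurements and degree up to logarithmic factors. Between consecutive thresholds, we determine the best certifiable constants exactly (Theorems 5.6 and 5.7).

- **Sharpness at a given solution.** Suppose a fixed fraction $p_s<1/2$ of the measurements is corrupted, at positions independent of $\mathcal A$. Under the sample-size condition of Theorem 5.8, we certify $\chi\le\sqrt3/(1-2p_s)+\eta$ for any fixed $\eta>0$. In particular, this certifies global optimality and uniqueness. For $d\ge2r$, our lower bound matches the sample-size condition up to logarithmic factors.

### 1.2. Notation

Throughout, $1\le d\le n\le m$, $N=mn$, $p\ge2$, and $q=2\lceil2\log(pN)\rceil$. We identify $\mathbb R^{m\times n}$ with $\mathbb R^N$. The set of matrices with rank at most $d$ and unit Frobenius norm is $\mathcal V_d$. The operator and Schatten norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{S_q}$. The monic Hermite polynomials for $\mathcal N(0,1)$ are $\mathrm{He}_k$. Constants $C,c>0$ and those in $O(\cdot)$ depend only on the numerical parameters declared fixed, and $\tilde O$ hides powers of $q$.

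## 2. Related Work

**Certifying isometries.** For sparse vectors, Wang et al. (2016) derived average-case hardness of RIP certification from a planted subgraph assumption. Ding et al. (2021) found the subexponential trade-off, with a low-degree lower bound. Their algorithm enumerates small supports, which has no direct analogue for low-rank matrices.

For a random $m$-dimensional subspace of $\mathbb R^p$, equivalence of the $\ell_1$ and $\ell_2$ norms can be certified in polynomial time when $p\gtrsim m^2$ (Barak et al., 2012). Below that size it can be certified in time $\exp(\tilde O(m^2/p))$ (Guruswami et al., 2024), and Chen & d'Orsi (2022) give evidence of hardness. This is the case $n=d=1$ of our setting, and Guruswami et al. is the closest earlier work.

**Algebraic and spectral hierarchies.** Johnston et al. (2023) use tensor powers to certify that a generic subspace avoids a variety. For low-rank matrices, their polynomial-time guarantee needs codimension proportional to $mn$, and it gives no dimension-free isometry constant. Hsieh & Kothari (2022) obtain trade-offs for refuting unstructured random polynomial systems. Spectral certificates built from powers of a random polynomial appear in Bhattiprolu et al. (2017) and Raghavendra et al. (2017).

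**Moment matching.** Our lower bounds use the low-degree method (Kunisky et al., 2019). Hiding a Gauss–Hermite quadrature law along a random direction is due to Diakonikolas et al. (2017); see Damian et al. (2024) for related Hermite calculations. The duality between moment matching and sandwiching polynomials is classical, and Gollakota et al. (2023) use it to test distributional assumptions.

## 3. Problem Formulation

An operator $\mathcal A$ is a list of matrices $A_1,\dots,A_p\in\mathbb R^{m\times n}$. It is *Gaussian* if all entries are independent $\mathcal N(0,1)$ variables.

**Definition 3.1 (Certificate).** A *certificate* for a property of operators is a nonnegative polynomial $f$ in their entries such that **every** operator with $f(\mathcal A)<1$ has the property. Its *error* is $\mathbb Ef(\mathcal A)^2$ for Gaussian $\mathcal A$.

The test $f<1$ never accepts wrongly, and it rejects a Gaussian operator with probability at most the error. We use two shorthands.

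- A property is *certifiable at level $\ell$* if it has a certificate of degree $O(\ell q)$ and error at most $1/p$ that can be evaluated in $(pN)^{O(\ell)}$ arithmetic operations.
- A property is *hard at degree $\ell$* if every certificate of degree at most $\ell$ has error at least $1/8$, whatever its cost of evaluation.

### 3.1. Matrix Sensing

Write $z_i(X)=\langle A_i,X\rangle$ and $\mathcal A(X)=\frac1p(z_i(X))_{i\le p}$. The RIP constant is
$$\Delta_d=\max_{X\in\mathcal V_d}\Big|\frac1p\sum_iz_i(X)^2-1\Big|.$$
The mixed-norm constants are
$$\delta_d^-=\min_{X\in\mathcal V_d}\|\mathcal A(X)\|_1,\qquad \delta_d^+=\max_{X\in\mathcal V_d}\|\mathcal A(X)\|_1.$$
For $\mathcal S\subset[p]$, the outlier constant is
$$\delta_d^0=\min_{X\in\mathcal V_d}\big(\|\mathcal A_{\mathcal S^c}(X)\|_1-\|\mathcal A_{\mathcal S}(X)\|_1\big).$$
We always take $|\mathcal S|=p_sp$, with $\mathcal S$ independent of $\mathcal A$. Without this independence, $\ell_1$ recovery fails above an outlier fraction of about $0.239$ (Karmalkar & Price, 2019).

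Given observations $\mathbf y=\mathcal A(X_\star)+\mathbf s$ with $\mathbf s$ supported on $\mathcal S$, let $\mathcal L(X)=\|\mathbf y-\mathcal A(X)\|_1$. We use the two landscape conditions of Giampouras et al. (2025), but none of their convergence results.

- $\mathcal L$ is *restricted $L$-Lipschitz* if $|\mathcal L(X)-\mathcal L(X')|\le L\|X-X'\|_F$ whenever $\operatorname{rank}(X-X')\le2d$.
- $\mathcal L$ is *restricted $\mu$-sharp* if $\mathcal L(X)-\mathcal L(X_\star)\ge\mu\|X-X_\star\|_F$ whenever $\operatorname{rank}X\le d$.

## 4. Block-Product Spectral Certificate

We split the measurements into blocks and bound the *product* of the moment errors of any $\ell$ blocks. If all these products are small, then every $X$ has nearly Gaussian moments on all but a few blocks. A second test bounds the energy of the remaining blocks.

Let $P_t$ be the orthogonal projector onto
$$\mathcal H_t=\operatorname{span}\{X^{\otimes t}:X\in\mathcal V_d\}\subset(\mathbb R^N)^{\otimes t}.$$
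For a vector $g$, define the symmetric Hermite tensor $\mathbf H_k(g)$ by
$$\langle\mathbf H_k(g),x_1\otimes\cdots\otimes x_k\rangle=\sum_{\pi}\ \prod_{\{u,v\}\in\pi}\big(-\langle x_u,x_v\rangle\big)\prod_{u\text{ unmatched}}\langle g,x_u\rangle,\tag{1}$$
where $\pi$ ranges over the partial matchings of $[k]$. For unit $x$, we have $\langle\mathbf H_k(g),x^{\otimes k}\rangle=\mathrm{He}_k(\langle g,x\rangle)$.

For $I\subset[p]$, let $G_I$ be the $|I|\times N$ matrix with rows $A_i$, $i\in I$. We read $\mathbf H_{2a}(A_i)$ as an $N^a\times N^a$ matrix, and $\mathbf H_\ell(G_I)$ as an $|I|^\ell\times N^\ell$ matrix. Let $\Pi$ project onto the symmetric tensors in $(\mathbb R^{|I|})^{\otimes\ell}$.

> **Algorithm 1: Block-Product Spectral Certificate**
>
> **Input:** $\mathcal A$, rank $d$, level $\ell$, order $j$, accuracy $\eta$.
>
> 1. Set $T=\ell\lceil6000jq/\eta\rceil$, $b=\lfloor p/T\rfloor$ and $\tau=75\sqrt{qb\ell}$. Partition $[p]$ into $T$ blocks of size $b$ or $b+1$.
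> 2. For each family $\mathcal B$ of $\ell$ distinct blocks, with union $I$, form
> $$M_{0,\mathcal B}=\tau^{-\ell}\,\Pi\,\mathbf H_\ell(G_I)\,P_\ell,$$
> $$M_{a,\mathcal B}=\eta^{-\ell}P_{a\ell}\Big(\bigotimes_{B\in\mathcal B}\frac1{|B|}\sum_{i\in B}\mathbf H_{2a}(A_i)\Big)P_{a\ell},\qquad1\le a\le j.$$
> 3. Compute $f(\mathcal A)=\sum_{a=0}^j\sum_{\mathcal B}\operatorname{tr}\big[(M_{a,\mathcal B}^\top M_{a,\mathcal B})^{q/2}\big]$.
>
> **Output:** accept if $f(\mathcal A)<1$.

**Remark 4.1.** The space $\mathcal H_t$ is spanned by the coefficient vectors of the polynomial map $(U,V)\mapsto(UV^\top)^{\otimes t}$, where $U$ and $V$ have $d$ columns. Thus $P_t$ is computable by linear algebra, and the algorithm uses $(pN)^{O(j\ell)}$ operations.

## 5. Certification Analysis

### 5.1. The Certified Property

High empirical moments of $z_i(X)$ need not be uniformly bounded, because $X$ can align with one measurement. We therefore allow a small exceptional set.

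**Definition 5.1 (Trimmed moments).** An operator has property $\mathrm{TM}(j,\eta)$ if, for every $X\in\mathcal V_d$, there is $E\subset[p]$ with
$$|E|\le\eta p,\qquad\sum_{i\in E}z_i(X)^2\le\eta p,\qquad\Big|\sum_{i\notin E}\mathrm{He}_{2a}(z_i(X))\Big|\le\eta p\quad(1\le a\le j).$$

For integers $1\le\ell\le md$, define
$$K_\ell=\max\Big\{\frac{md}\ell,\ \min\Big(\frac{mn}\ell,\frac{mnd^2}{\ell^2}\Big)\Big\},\qquad\Psi_j(\ell,d)=\ell K_\ell^{\,j}.\tag{2}$$
Note that $K_\ell\ge1$ and $\Psi_j(1,d)=(mn)^j$.

### 5.2. Main Results

The next two theorems identify $\Psi_j(\ell,d)$, up to logarithmic factors, as the sample size at which moments of order $2j$ become verifiable. All proofs are in the supplementary material.

**Theorem 5.2 (Guarantee for Algorithm 1).** Fix $j\ge1$ and $\eta\in(0,1)$. If $1\le\ell\le md$ and
$$p\ge Cq^{2j+1}\Psi_j(\ell,d),$$
then $f$ is a certificate for $\mathrm{TM}(j,\eta)$, of degree at most $2j\ell q$ and error at most $p^{-2}$.

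**Theorem 5.3 (Lower bound).** Fix $j\ge0$ and $R>0$. Let $\nu_1,\dots,\nu_p$ be symmetric laws on $[-R,R]$ with the moments of $\mathcal N(0,1)$ up to order $2j+1$. Suppose
$$1\le\ell\le md\le p\le c\,\Psi_{j+1}(\ell,d).$$
Then there are a random operator $\mathcal A'$ and a random $X\in\mathcal V_d$ such that the values $\langle A_i',X\rangle$ are independent with laws $\nu_i$, and
$$\mathbb Ef(\mathcal A')\le\sqrt{2\,\mathbb Ef(\mathcal A)^2}\tag{3}$$
for Gaussian $\mathcal A$ and every polynomial $f$ of degree at most $\ell$. Consequently, any property that $\mathcal A'$ violates with probability at least $1/2$ is hard at degree $\ell$.

**Technical innovation.** Taking products over distinct measurements to control heavy tails is an idea of Guruswami et al. (2024). Iterating the matrix Khintchine inequality goes back to Haagerup & Pisier (1993); see also Bandeira et al. (2025). The new point is that every matrix arising in this iteration is controlled by the dimensions of the spaces $\mathcal H_t$ alone. Losses of $C^\ell$ are harmless, because we take $\ell$-th roots. A simple dimension count in the factorization $X=UV^\top$ then matches the lower bound for all ranks and aspect ratios.

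**Remark 5.4.** Lattice methods can defeat low-degree bounds for exactly discrete planted laws (Zadik et al., 2022). Inequality (3) does not rely on discreteness. It remains true when each planted value $\zeta_i$ is replaced by $\sqrt{1-\epsilon}\,\zeta_i+\sqrt\epsilon\,g_i$ with independent standard Gaussians $g_i$, since this only shrinks the Hermite coefficients in the proof.

### 5.3. Certification Complexity for Matrix Sensing

#### 5.3.1. Noiseless Matrix Sensing

Say that $\mathcal A$ has the *kernel property* if it annihilates no nonzero matrix of rank at most $d$. Any bound $\Delta_d<1$ implies this property, so lower bounds for it apply to the RIP as well.

**Theorem 5.5 (RIP).** Fix $\eta\in(0,1)$.

(a) If $p\ge Cq^3md$, then $\Delta_d\le\eta$ is certifiable at level $\lceil Cq^3mnd^2/p\rceil$.

(b) If $md\le p\le c\,mn$, the kernel property is hard at degree $\lfloor c\,mnd^2/p\rfloor$.

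(c) Let $0<\epsilon<1$, $d+1\le\epsilon n/8$ and $md\le p\le(1-\epsilon)mn$. Every certificate for the kernel property of degree at most $\epsilon d^2/8$ has error at least $\epsilon/3$.

For $p\ge mn$, Gaussian elimination almost surely verifies the kernel property. Part (c) shows that, for $d\ll n$, any fixed amount of compression already requires degree of order $d^2$ for vanishing error.

We turn to the mixed norm. Let $\gamma_i$ be the $i$-point Gauss–Hermite law. It is supported on the zeros of $\mathrm{He}_i$ and has Gaussian moments up to order $2i-1$. Put $\theta_i=\mathbb E_{\gamma_i}|z|$, so that
$$\theta_1=0,\qquad\theta_2=1,\qquad\theta_3=1/\sqrt3.$$
Of the two numbers $\theta_j$ and $\theta_{j+1}$, let $\theta_j^-$ be the one with odd index and $\theta_j^+$ the one with even index.

**Theorem 5.6 (Mixed-norm RIP).** Fix $j\ge1$ and $\eta\in(0,1)$, and let $1\le\ell\le md\le p$.

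(a) If $p\ge Cq^{2j+1}\Psi_j(\ell,d)$, then $\delta_d^-\ge\theta_j^--\eta$ and $\delta_d^+\le\theta_j^++\eta$ are certifiable at level $\ell$.

(b) If $C\le p\le c\Psi_{j+1}(\ell,d)$, then each of $\delta_d^-\ge\theta_j^-+\eta$ and $\delta_d^+\le\theta_j^+-\eta$ is hard at degree $\ell$.

(c) If $p\le c\Psi_1(\ell,d)$, then $\delta_d^+\le1/\eta$ is hard at degree $\ell$.

Since $\theta_1^-=0$, the threshold for a positive constant lower bound is $\Psi_2$, whereas the threshold for the RIP is $\Psi_1$. For $m=n$, solving $p=\Psi_2(\ell,d)$ gives
$$\ell=\min\big\{n^4/p,\ (n^4d^4/p)^{1/3}\big\}.$$
For example, take $d=1$ and $p=n^2$. The RIP then has a certificate of polylogarithmic degree, while a constant lower bound on $\delta_1^-$ needs degree $\Omega(n^{2/3})$.

#### 5.3.2. Robust Matrix Sensing

**Theorem 5.7 (Outlier bound).** Fix $j\ge1$ and $\eta,p_s\in(0,1)$, and let $1\le\ell\le md\le p$. Put $\theta_j^0=(1-p_s)\theta_j^--p_s\theta_j^+$.

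(a) If $p\ge Cq^{2j+1}\Psi_j(\ell,d)$, then $\delta_d^0\ge\theta_j^0-\eta$ is certifiable at level $\ell$.

(b) If $C\le p\le c\Psi_{j+1}(\ell,d)$, then $\delta_d^0\ge\theta_j^0+\eta$ is hard at degree $\ell$.

The outlier bound must cover every possible corruption on $\mathcal S$. Once the data and a candidate solution are available, fourth moments suffice for every outlier fraction below $1/2$.

**Theorem 5.8 (Sharpness at a given solution).** Fix $p_s\in(0,1/2)$, $\eta\in(0,1)$ and $\mu>0$.

(a) Suppose $2d\le n$, $1\le\ell\le md$ and $p\ge Cq^5\Psi_2(\ell,d)$. There is an algorithm with input $(\mathcal A,\mathbf y,X_\star,\mathcal S)$, using $(pN)^{O(\ell)}$ operations, with two guarantees.

- It accepts only if $\mathcal L$ is restricted $(1+\eta)$-Lipschitz and restricted $\big(\frac{1-2p_s}{\sqrt3}-\eta\big)$-sharp.
- With probability at least $1-4/p$ over Gaussian $\mathcal A$, it accepts for every $X_\star$ of rank at most $d$ and every $\mathbf s$ supported on $\mathcal S$.

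(b) Let $X_\star$ and $\mathbf s$ be deterministic, with $\operatorname{rank}X_\star=r<d$, and let $1\le\ell\le m(d-r)\le p$.

- If $p\le c\Psi_2(\ell,d-r)$, restricted $\mu$-sharpness is hard at degree $\ell$.
- If $p\le c\Psi_1(\ell,d-r)$, so is strict local minimality of $X_\star$ among matrices of rank at most $d$.

Both statements in (b) also hold for polynomials in $(\mathcal A,\mathbf y)$.

**Remark 5.9 (The cost of one extra column).** When $d=r$, strict local minimality follows if the directional derivative of $\mathcal L$ is positive on all nonzero tangent vectors at $X_\star$. This can be checked by linear programming. It holds whenever $\delta^0_{2r}>0$, hence with high probability from $O(mr)$ measurements for fixed $p_s<1/2$ (Charisopoulos et al., 2021). When $d=r+1$, part (b) shows that a certificate of polylogarithmic degree needs $mn$ measurements, up to logarithmic factors.

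## 6. Numerical Values

Suppose $p=(mn)^\alpha\ge md$, with $\alpha$ fixed and not an integer, and let $mn\to\infty$. The constants in Table 2 can be approached in polynomial time by taking $\ell=1$. Improving any of them by a fixed amount requires degree $(mn)^{\Omega(1)}$. The entries are computed from Theorems 5.6 and 5.7 and do not depend on the rank.

**Table 2.** Certifiable constants. The last column is $\theta_j^-/(\theta_j^-+\theta_j^+)$ for $j=\lfloor\alpha\rfloor\ge1$.

| Range of $\alpha$ | Lower bound on $\delta_d^-$ | Upper bound on $\delta_d^+$ | Limit on $p_s$ for the outlier bound |
|---|:-:|:-:|:-:|
| $\alpha<1$ | 0 | no constant | 0 |
| $1<\alpha<2$ | 0 | 1 | 0 |
| $2<\alpha<3$ | 0.577 | 1 | 0.366 |
| $3<\alpha<4$ | 0.577 | 0.888 | 0.394 |
| $4<\alpha<5$ | 0.666 | 0.888 | 0.429 |
| True values for $p\gg md$ | 0.798 | 0.798 | 0.5 |

## 7. Conclusions

For Gaussian operators, we determined up to logarithmic factors how many measurements a polynomial certificate of a given degree needs to verify the standard assumptions of low-rank recovery. An explicit spectral algorithm attains these bounds. The RIP and its robust counterparts all become true at $p\asymp md$, but they become verifiable at very different sample sizes. Removing the logarithmic factors and extending the lower bounds to sum-of-squares proofs remain open.

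---

# Supplementary Material

## A.1. Auxiliary Lemmata

Write $h(u)=\dim\mathcal H_u$, with $h(0)=1$. For a random matrix $Y$, write $[Y]=(\mathbb E\|Y\|_{op}^{2q})^{1/(2q)}$.

**Lemma A.1 (Dimension count).** For all $D\ge1$, $u\ge0$ and $1\le\ell\le md$,
$$\binom{D+u-1}u\le e^\ell\Big(1+\frac D\ell\Big)^u,\qquad h(u)\le e^{2\ell}(4K_\ell)^u.$$

*Proof.* For the first bound, evaluate $\sum_u\binom{D+u-1}ux^u=(1-x)^{-D}$ at $x=\ell/(D+\ell)$, and use $(1+\ell/D)^D\le e^\ell$.

The space $\mathcal H_u$ consists of symmetric tensors, so $h(u)\le e^\ell(2N/\ell)^u$. Also, $(UV^\top)^{\otimes u}$ is a fixed linear image of $U^{\otimes u}\otimes V^{\otimes u}$. Therefore
$$h(u)\le\binom{md+u-1}u\binom{nd+u-1}u\le e^{2\ell}\Big(4\max\Big\{\frac{md}\ell,\frac{Nd^2}{\ell^2}\Big\}\Big)^u.$$
Since $md\le N$, the smaller of these two bounds gives the claim. ∎

**Lemma A.2 (Reshaped projectors).** Index the columns of $P_t$ by $\alpha\in[N]^t$, and let $J\subset[t]$. The matrix $F$ with rows $(x,\alpha_J)$, columns $\alpha_{J^c}$ and entries $(P_t)_{x,\alpha}$ satisfies $\|F\|_{op}^2\le h(|J|)$. For $\Pi$, the same holds with the bound $\binom{|I|+|J|-1}{|J|}$.

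*Proof.* Since $P_t^\top P_t=P_t$, the matrix $F^\top F$ is the partial trace of $P_t$ over the positions in $J$. Each $X^{\otimes t}$ lies in $\mathcal H_{|J|}\otimes(\mathbb R^N)^{\otimes(t-|J|)}$, with the first factor placed at those positions. Hence $P_t\preceq P_{|J|}\otimes\mathrm{Id}$. Taking partial traces gives $F^\top F\preceq h(|J|)\,\mathrm{Id}$. For $\Pi$, replace $\mathcal V_d$ by the unit sphere of $\mathbb R^{|I|}$. ∎

**Lemma A.3 (Decoupling).** Let $g^{(1)},\dots,g^{(k)}$ be independent standard Gaussian vectors and $g=k^{-1/2}\sum_ug^{(u)}$. Then
$$\mathbf H_k(g)=k^{k/2}\,\mathbb E\big[g^{(1)}\otimes\cdots\otimes g^{(k)}\mid g\big].$$

*Proof.* Given $g$, the vectors are jointly Gaussian with means $g/\sqrt k$ and cross-covariances $-\mathrm{Id}/k$. Wick's formula gives (1). ∎

**Lemma A.4 (Iterated Khintchine inequality).** Let
$$Y=\sum_{i_1,\dots,i_k}g^{(1)}_{i_1}\cdots g^{(k)}_{i_k}W_{i_1,\dots,i_k},$$
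where the $g^{(u)}$ are independent standard Gaussian vectors of dimension at most $pN$, and the deterministic matrices $W_{\mathbf i}$ have at most $(pN)^k$ rows. For $J\subset[k]$, let $W_{[J]}$ be the block matrix with block rows $i_J$, block columns $i_{J^c}$ and blocks $W_{\mathbf i}$. Then
$$[Y]\le(3\sqrt q)^k\max_J\|W_{[J]}\|_{op}.$$

*Proof.* The noncommutative Khintchine inequality (Buchholz, 2001) states that
$$\mathbb E\Big\|\sum_ig_iW_i\Big\|_{S_{2q}}^{2q}\le(2q-1)!!\,\max\big\{\|W^{\rm v}\|_{S_{2q}}^{2q},\|W^{\rm h}\|_{S_{2q}}^{2q}\big\},$$
where $W^{\rm v}$ and $W^{\rm h}$ stack the $W_i$ vertically and horizontally. Bound the maximum by the sum, and apply this to one Gaussian vector at a time. This gives
$$\mathbb E\|Y\|_{op}^{2q}\le(2q)^{qk}\sum_J\|W_{[J]}\|_{S_{2q}}^{2q}\le(2q)^{qk}\,2^k(pN)^{2k}\max_J\|W_{[J]}\|_{op}^{2q}.$$
Take roots and use $q\ge4\log(pN)$. ∎

**Lemma A.5 (Extremal polynomials and laws).** Let $j\ge1$.

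(a) There are even polynomials $Q^\pm$ of degree at most $2j$ such that $Q^-(z)\le|z|\le Q^+(z)$ on $\mathbb R$ and $\mathbb EQ^\pm(g)=\theta_j^\pm$ for $g\sim\mathcal N(0,1)$.

(b) There are symmetric, finitely supported laws $\nu^\pm$ with Gaussian moments up to order $2j+1$ and with $\mathbb E_{\nu^\pm}|z|$ arbitrarily close to $\theta_j^\pm$.

*Proof.* (a) Let $i\in\{j,j+1\}$, and let $x_1,\dots,x_i$ be the squares of the nodes of $\gamma_i$. Each positive value occurs twice, and zero occurs at most once. Let $Q$, of degree at most $i-1$, be the Hermite interpolant of $\varphi(x)=\sqrt x$ at these points. For $x>0$, Rolle's theorem gives $\xi>0$ with
$$\sqrt x-Q(x)=\frac{\varphi^{(i)}(\xi)}{i!}\prod_u(x-x_u).$$
Only continuity of $\varphi$ is needed at a simple node at zero.

The product is nonnegative, and $\varphi^{(i)}$ has sign $(-1)^{i-1}$. So $Q(z^2)$ lies below $|z|$ for odd $i$ and above it for even $i$. Its degree is at most $2i-2$, so its Gaussian mean equals its mean under $\gamma_i$, which is $\theta_i$.

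(b) The law $\gamma_{j+1}$ attains $\theta_{j+1}$. To approach $\theta_j$, consider the symmetric tridiagonal matrix of size $j+1$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{j-1},\sqrt t$. Let $\omega_t$ be its spectral measure at the first basis vector. This law is symmetric. By the three-term recurrence for Hermite polynomials, $\omega_0=\gamma_j$ and $\omega_j=\gamma_{j+1}$.

A closed walk of length at most $2j+1$ from the first vertex crosses the last edge either twice or not at all. Hence the moments of $\omega_t$ up to that order are affine in $t$. The mixture $(1-\epsilon)\omega_0+\epsilon\omega_{j/\epsilon}$ therefore has the required moments. Its second moment is one, so by Cauchy–Schwarz its second component contributes at most $\sqrt\epsilon$ to $\mathbb E|z|$. Let $\epsilon\to0$. ∎

**Lemma A.6 (Overlaps).** Let $X=UV^\top/\sqrt d$, where $U$ and $V$ are independent uniformly random orthonormal $d$-frames in $\mathbb R^m$ and $\mathbb R^n$. Let $X'$ be an independent copy. For even $t\ge2$,
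$$\mathbb E\langle X,X'\rangle^t\le(t-1)!!\left[\frac1N\Big(1+\frac t{d^2}\Big)\Big(1+\frac{d+1}m\Big)\Big(1+\frac{d+1}n\Big)\right]^{t/2}.$$

*Proof.* Write a Gaussian $m\times d$ matrix in polar form as $G=US$. Then $S$ is independent of $U$, and $\mathbb ES=a_m\mathrm{Id}$ for a scalar $a_m$. We have $\mathbb E\operatorname{tr}S^2=md$ and $\mathbb E\operatorname{tr}S^4=md(m+d+1)$. Hölder's inequality
$$(\mathbb E\operatorname{tr}S^2)^3\le(\mathbb E\operatorname{tr}S)^2\,\mathbb E\operatorname{tr}S^4$$
gives $a_m^2\ge m^2/(m+d+1)$. Obtain $V$ from an independent Gaussian matrix $H$ in the same way. For fixed $X'=U'V'^\top/\sqrt d$,
$$\langle X,X'\rangle=\frac1{a_ma_nd}\,\mathbb E\big[\langle U'^\top G,V'^\top H\rangle\mid U,V\big].$$
The inner product on the right is between independent standard Gaussian vectors in $\mathbb R^{d^2}$. Its $t$-th moment is $(t-1)!!\prod_{u=0}^{t/2-1}(d^2+2u)$. Jensen's inequality completes the proof. ∎

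## A.2. Proofs of the Main Results

### A.2.1. Proof of Theorem 5.2

Since $q$ is even, $f$ is a nonnegative polynomial of degree at most $2j\ell q$. Write $K=K_\ell$. Taking $C$ large, the hypothesis on $p$ ensures
$$b\ge\eta^{-2}e^4(18e^2jq)^{2j}(4K)^j.\tag{4}$$

**Soundness.** Suppose $f(\mathcal A)<1$. Then every $M_{a,\mathcal B}$ has operator norm below one. Fix $X\in\mathcal V_d$. For $a\ge1$,
$$\big\langle X^{\otimes a\ell},M_{a,\mathcal B}X^{\otimes a\ell}\big\rangle=\prod_{B\in\mathcal B}\Big(\frac1{\eta|B|}\sum_{i\in B}\mathrm{He}_{2a}(z_i(X))\Big).$$
So fewer than $\ell$ blocks have $|\sum_{i\in B}\mathrm{He}_{2a}(z_i(X))|>\eta|B|$. Let $I_a$ be a union of $\ell$ blocks that includes all of them, and put $E=I_1\cup\dots\cup I_j$. The last condition of Definition 5.1 holds for this $E$.

For any union $I$ of $\ell$ blocks and any unit $w$, testing $M_{0,\mathcal B}$ against $w^{\otimes\ell}$ and $X^{\otimes\ell}$ gives
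$$|\mathrm{He}_\ell(\langle w,G_IX\rangle)|<\tau^\ell.$$
The polynomial $\mathrm{He}_\ell$ is monic, with all its zeros in $[-2\sqrt\ell,2\sqrt\ell]$. Thus $\|G_IX\|_2\le2\sqrt\ell+\tau\le77\sqrt{qb\ell}$, and
$$\sum_{i\in I}z_i(X)^2\le6000\,qb\ell\le\frac{\eta p}j,\qquad|I|\le2b\ell\le\frac{\eta p}j.$$
Summing over $I_1,\dots,I_j$ gives the other two conditions.

**The matrices with $a\ge1$.** Apply Lemma A.3 to each $A_i$, with $2a$ independent copies. The blocks are independent, so Jensen's inequality gives
$$[M_{a,\mathcal B}]\le\frac{(2a)^{a\ell}}{\eta^\ell\prod_B|B|}\,[Y],$$
where
$$Y=P_{a\ell}\Big(\bigotimes_{B\in\mathcal B}\sum_{i\in B}\big(A_i^{(1)}\otimes\cdots\otimes A_i^{(a)}\big)\big(A_i^{(a+1)}\otimes\cdots\otimes A_i^{(2a)}\big)^\top\Big)P_{a\ell}.$$
The matrix $Y$ is multilinear in $k=2a\ell$ independent Gaussian vectors. There is one for each pair $(B,v)$, with coordinates $A^{(v)}_{i,\alpha}$ for $(i,\alpha)\in B\times[N]$. Call it *left* if $v\le a$ and *right* otherwise. The $(x,y)$ entry of the coefficient matrix is
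$$(P_{a\ell})_{x,\alpha_{\rm left}}\ (P_{a\ell})_{\alpha_{\rm right},y}\ \prod_{B\in\mathcal B}\mathbf 1\{i_{B,1}=\dots=i_{B,2a}\}.$$

A set $J$ in Lemma A.4 assigns each Gaussian vector to the rows or to the columns. The displayed factors involve disjoint sets of indices, so $W_{[J]}$ is the Kronecker product of their reshapings. Let $u$ count the left vectors assigned to the rows, and let $u'$ count the right vectors assigned to the columns. By Lemmata A.1 and A.2, the two projectors contribute at most $e^{4\ell}(4K)^{u+u'}$ to $\|W_{[J]}\|_{op}^2$. Each block falls into one of two cases.

- All its $2a$ vectors are on the same side. Its indicator then reshapes to a vector of squared norm $|B|$, and the block adds exactly $a$ to $u+u'$.
- Both sides occur. Its indicator then reshapes to a matrix of norm one, and the block adds at most $2a$ to $u+u'$.

By (4), $(4K)^a\le|B|$. In both cases the block therefore contributes at most $|B|(4K)^a$, so
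$$\|W_{[J]}\|_{op}^2\le e^{4\ell}\prod_{B\in\mathcal B}\big(|B|(4K)^a\big).$$
Lemma A.4 and (4) now give
$$[M_{a,\mathcal B}]\le\left(\frac{e^4(18aq)^{2a}(4K)^a}{\eta^2b}\right)^{\ell/2}\le e^{-2a\ell}=e^{-k}.$$

**The matrices with $a=0$.** Apply Lemma A.3 to $G_I$, with $k=\ell$ copies. Then $[M_{0,\mathcal B}]\le\tau^{-\ell}\ell^{\ell/2}[Y]$, where
$$Y=\Pi\,\big(G^{(1)}\otimes\cdots\otimes G^{(\ell)}\big)P_\ell.$$
The coefficient entries are $\Pi_{x,\mathbf i}(P_\ell)_{\alpha,y}$. If $|J|=u$, Lemmata A.1 and A.2 give
$$\|W_{[J]}\|_{op}^2\le e^\ell\Big(1+\frac{|I|}\ell\Big)^u\,e^{2\ell}(4K)^{\ell-u}\le(4e^3b)^\ell,$$
because $|I|\le2b\ell$ and $K\le b$. Since $36e^5<75^2$, Lemma A.4 yields
$$[M_{0,\mathcal B}]\le\big(36e^3qb\ell/\tau^2\big)^{\ell/2}\le e^{-\ell}=e^{-k}.$$

**The error.** In both cases $k\ge\ell$, and $M_{a,\mathcal B}$ has at most $(pN)^k$ rows. The corresponding term of $f$ therefore has $L^2$ norm at most $(pN)^ke^{-qk}\le p^{-3\ell}$. There are $(j+1)\binom T\ell\le p^{\ell+1}$ terms. Hence $(\mathbb Ef^2)^{1/2}\le1/p$. ∎

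### A.2.2. Proof of Theorem 5.3

**The planted matrix.** We choose the law of $X$ according to which term attains the maximum in (2).

- If $K_\ell=md/\ell$, draw $X$ uniformly from the unit matrices supported on the first $d$ columns, and put $\kappa_t=md/t$.
- Otherwise, draw $X$ as in Lemma A.6, and put $\kappa_t=\min(N/t,Nd^2/t^2)$.

In both cases $\kappa_\ell=K_\ell$, and $t\kappa_t^{j+1}$ is nonincreasing in $t$. Let $\rho$ be the inner product of two independent copies of $X$. The moment formula for the uniform law on a sphere, or Lemma A.6, gives
$$\mathbb E\rho^t\le(18/\kappa_t)^{t/2}\qquad\text{for even }t\ge2.\tag{5}$$

**The planted operator.** Draw a Gaussian operator $\mathcal A$ and values $\zeta_i\sim\nu_i$, independently of each other and of $X$. Set
$$A_i'=A_i+(\zeta_i-\langle A_i,X\rangle)X.$$
Then $\langle A_i',X\rangle=\zeta_i$.

Let $\hat\nu_i(u)=\mathbb E\,\mathrm{He}_u(\zeta_i)/\sqrt{u!}$. For every matrix $Z$,
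$$\mathbb E\big[e^{\langle A_i',Z\rangle-\|Z\|_F^2/2}\mid X\big]=\sum_{u\ge0}\hat\nu_i(u)\frac{\langle X,Z\rangle^u}{\sqrt{u!}}.$$
Comparing coefficients, the orthonormal Hermite polynomial in $A_i'$ with multi-index $\alpha$ has conditional mean $\hat\nu_i(|\alpha|)\sqrt{|\alpha|!/\alpha!}\,X^\alpha$. Expand $f$ in the product Hermite basis. Cauchy–Schwarz and the multinomial theorem give
$$\mathbb Ef(\mathcal A')\le\sqrt{\Lambda\,\mathbb Ef(\mathcal A)^2},\qquad\Lambda=\sum_{u_1+\dots+u_p\le\ell}\mathbb E\rho^{u_1+\dots+u_p}\prod_i\hat\nu_i(u_i)^2.\tag{6}$$

**Bounding $\Lambda$.** Put $k=2j+2$. The coefficient $\hat\nu_i(u)$ vanishes if $u$ is odd or $0<u<k$. The three-term recurrence gives $|\hat\nu_i(u)|\le(1+R)^u$. For $t\le\ell\le p$, the number of nonzero terms in (6) with total degree $t$ is at most
$$\sum_{1\le v\le t/k}\binom pv\binom{t-1}{v-1}\le2^t\Big(\frac{ekp}t\Big)^{t/k}.$$
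Combine this with (5) and $t\kappa_t^{k/2}\ge\Psi_{j+1}(\ell,d)\ge p/c$. For small enough $c$, we obtain
$$\Lambda\le1+\sum_{t\ge k}\Big(2\sqrt{18}\,(1+R)^2(ekc)^{1/k}\Big)^t\le2.$$
This proves (3).

Finally, let $f$ certify a property that $\mathcal A'$ violates with probability at least $1/2$. Then $\mathbb Ef(\mathcal A')\ge1/2$, so (3) forces the error of $f$ to be at least $1/8$. ∎

## A.3. Proofs for Matrix Sensing

### A.3.1. Proof of Theorem 5.5

(a) Since $\mathrm{He}_2(z)=z^2-1$, property $\mathrm{TM}(1,\eta/2)$ implies $\Delta_d\le\eta$. The stated level satisfies $\ell\le nd\le md$ and
$$\Psi_1(\ell,d)\le\max\{md,Nd^2/\ell\}\le p/(Cq^3).$$
Apply Theorem 5.2.

(b) Use Theorem 5.3 with $j=0$ and every $\nu_i$ equal to the point mass at zero. Then $\mathcal A'$ always violates the kernel property. We may assume $c\le1$. The degree $\ell=\lfloor cNd^2/p\rfloor$ satisfies $1\le\ell\le md$ and
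$$\Psi_1(\ell,d)\ge\min(N,Nd^2/\ell)\ge p/c,$$
as required.

(c) Use the same point masses, with $X$ drawn as in Lemma A.6. Here $\sum_u\hat\nu_i(u)^2x^u=(1-x^2)^{-1/2}$, so (6) becomes
$$\Lambda=\sum_{0\le t\le\ell/2}\frac{p(p+2)\cdots(p+2t-2)}{2^tt!}\,\mathbb E\rho^{2t}.$$
We have $(2t-1)!!\le2^tt!$ and $\ell\le\epsilon d^2/8\le\epsilon p/8$. By Lemma A.6, term $t$ is at most
$$\big[(1-\epsilon)(1+\epsilon/8)^4\big]^t\le e^{-\epsilon t/2}.$$
Thus $\Lambda\le3/\epsilon$. Every certificate satisfies $f(\mathcal A')\ge1$, so (6) gives error at least $\epsilon/3$. ∎

### A.3.2. Proofs of Theorems 5.6 and 5.7

**Upper bounds.** Suppose $\mathrm{TM}(j,\eta')$ holds, and fix $X\in\mathcal V_d$ with exceptional set $E$. Expand the polynomials of Lemma A.5(a) as
$$Q^\pm=\theta_j^\pm+\sum_{a=1}^jc_a^\pm\,\mathrm{He}_{2a}.$$
Summing over $i\notin E$ gives
$$\theta_j^--C_j\eta'\le\frac1p\sum_{i\notin E}|z_i(X)|\le\theta_j^++C_j\eta',$$
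where $C_j$ depends only on $j$. By Cauchy–Schwarz, $\frac1p\sum_{i\in E}|z_i(X)|\le\eta'$. Taking $\eta'$ small and applying Theorem 5.2 proves Theorem 5.6(a).

For Theorem 5.7(a), apply this separately to the measurements in $\mathcal S$ and in $\mathcal S^c$, and add the two certificates. The sum has error at most $(|\mathcal S|^{-1}+|\mathcal S^c|^{-1})^2$, which is at most $1/p$ for large $C$.

**Lower bounds.** Choose the laws $\nu^\pm$ of Lemma A.5(b) with accuracy $\eta/2$. Apply Theorem 5.3 with the following choices.

- For $\delta_d^-$, take every $\nu_i=\nu^-$.
- For $\delta_d^+$, take every $\nu_i=\nu^+$.
- For $\delta_d^0$, take $\nu_i=\nu^+$ on $\mathcal S$ and $\nu_i=\nu^-$ elsewhere.

In each case the relevant signed average of the $|\zeta_i|$ has variance at most $1/p$. For $p\ge8/\eta^2$, Chebyshev's inequality puts it strictly within $\eta/2$ of its mean with probability at least $1/2$. The planted matrix then violates the stated bound. This proves part (b) of both theorems.

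For Theorem 5.6(c), apply Theorem 5.3 with $j=0$ and each $\nu_i$ uniform on $\{\pm2/\eta\}$. ∎

### A.3.3. Proof of Theorem 5.8

(a) Let $\mathcal K$ be the convex hull of $\mathcal V_{2d}$, and put $\beta=p_s/(1-p_s)$. Given $\mathbf s=\mathbf y-\mathcal A(X_\star)$, define
$$\mathcal W=\{w\in\mathbb R^p:\ w_i=-\operatorname{sign}(s_i)\text{ on }\mathcal S,\ \ |w_i|\le\beta\text{ on }\mathcal S^c\},$$
$$\Phi(w)=\max_{H\in\mathcal K}\langle w,\mathcal A(H)\rangle.$$
The convex function $\Phi(w)$ is the Euclidean norm of the top $2d$ singular values of $\mathcal A^*(w)$. It can be minimized over the box $\mathcal W$ to accuracy $\eta/4$ in polynomial time.

The algorithm accepts if three checks pass.

1. The rank of $X_\star$ is at most $d$, and $\mathbf s$ vanishes off $\mathcal S$.
2. The certificates of Theorem 5.6(a), with $j=2$ and rank $2d$, establish that for all $H\in\mathcal V_{2d}$,
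$$\|\mathcal A(H)\|_1\le1+\eta,\qquad\|\mathcal A_{\mathcal S^c}(H)\|_1\ge(1-p_s)\big(1/\sqrt3-\eta/2\big).$$
3. The convex minimization returns $w\in\mathcal W$ with $\Phi(w)\le\eta/2$.

*Soundness.* The Lipschitz bound follows from the second check and the triangle inequality. For $X$ of rank at most $d$ and $H=X-X_\star$,
$$\begin{aligned}\mathcal L(X)-\mathcal L(X_\star)&\ge\|\mathcal A_{\mathcal S^c}(H)\|_1+\langle w_{\mathcal S},\mathcal A_{\mathcal S}(H)\rangle\\&\ge(1-\beta)\|\mathcal A_{\mathcal S^c}(H)\|_1-\Phi(w)\|H\|_F\\&\ge\Big(\frac{1-2p_s}{\sqrt3}-\eta\Big)\|H\|_F.\end{aligned}$$

*Acceptance.* Since $\Psi_2(\ell,2d)\le16\Psi_2(\ell,d)$ and $|\mathcal S^c|\ge p/2$, the second check fails with probability at most $3/p$. For the third, the minimax theorem gives, for every $\mathbf s$,
$$\min_{w\in\mathcal W}\Phi(w)\le Z:=\max_{H\in\mathcal K}\big(\|\mathcal A_{\mathcal S}(H)\|_1-\beta\|\mathcal A_{\mathcal S^c}(H)\|_1\big).$$
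For each fixed $H$, the expression inside the maximum has mean zero. It is an average of $1$-Lipschitz functions of the $z_i(H)$. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) give, for a standard Gaussian matrix $G$,
$$\mathbb EZ\le\frac2{\sqrt p}\,\mathbb E\max_{H\in\mathcal K}\langle G,H\rangle\le\frac{2\sqrt{2d}\,(\sqrt m+\sqrt n)}{\sqrt p}\le6\sqrt{\frac{md}p}.$$
Moreover, $Z$ is $p^{-1/2}$-Lipschitz in the entries of $\mathcal A$. By Gaussian concentration, with probability at least $1-1/p$,
$$Z\le6\sqrt{md/p}+\sqrt{2(\log p)/p}.$$
Since $\Psi_2(\ell,d)\ge md$, this is at most $\eta/4$ for large $C$. The third check then passes for every $\mathbf s$.

(b) The vector $\mathbf y$ is an affine function of $\mathcal A$, so a polynomial in $(\mathcal A,\mathbf y)$ is a polynomial in $\mathcal A$ of no larger degree.

Apply Theorem 5.3 at rank $d-r$ with $j=1$, and call the planted matrix $H$. Use the law $\nu^-$ of Lemma A.5(b), chosen so that $\mathbb E|\zeta_i|\le\mu/4$. By Markov's inequality, $\|\mathcal A'(H)\|_1<\mu$ with probability at least $3/4$. The matrix $X_\star+H$ has rank at most $d$, and on this event the loss defined by $\mathcal A'$ satisfies
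$$\mathcal L(X_\star+H)-\mathcal L(X_\star)\le\|\mathcal A'(H)\|_1<\mu\|H\|_F.$$
So restricted $\mu$-sharpness fails.

For the second statement, take $j=0$ and $\zeta_i=0$. The loss is then constant on the line $X_\star+tH$, which consists of matrices of rank at most $d$. Hence $X_\star$ is not a strict local minimizer. ∎
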